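# Quadratic-Gaussian Soft Watermarking Games with Long Hosts: The Minimax Cost at Every Key Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the soft watermarking game, a continuous-valued watermark is hidden in a host signal and estimated after an attack, with all distortions measured in expected squared error. The game was originally solved for scalar signals, linear encoders and no secret key. We consider a $k$-dimensional watermark, an $n$-dimensional Gaussian host, arbitrary nonsingular covariances, a key with $M$ values, and unrestricted strategies. We bound the minimax cost from below by an explicit convex program in $k$ variables. For Gaussian watermarks the bound is asymptotically exact, uniformly in the key size and the attack power, when $k/n\to0$ with a bounded host spectrum and a fixed embedding distortion per sample. For white signals the resulting cost per watermark sample is
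$$\sigma_x^2\min\left\{1,\ \frac{P_A}{\big(\sqrt{P_E}+\sigma_s\sqrt{\min(1,Mk/n)}\big)^2}\right\},$$
where $P_E$ and $P_A$ are the embedding and attack distortions per host sample. For all finite $k,n,M$ and every watermark distribution with finite nonsingular covariance, we also find exactly the attack power at which estimation becomes useless.

## 1 Introduction

A robust watermarking system modifies a host signal slightly so that it carries a message, and the message must remain readable after an attacker has modified the signal again. Cohen and Lapidoth [2] and Moulin and O'Sullivan [3] treated this conflict as a zero-sum game and computed its capacity. Moulin and Mıhçak [4] solved the case of colored Gaussian hosts. These works concern a discrete message and do not limit the size of the secret key. Merhav [5] allowed lossy reconstruction of the message and a key of limited rate, for a fixed memoryless attack channel.

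Mıhçak, Akyol, Başar and Langbort [1] proposed *soft watermarking*, where the message is itself a signal and the cost is the error in estimating it. Their motivating examples are a small image inside a large one and audio inside video. They solved the scalar Gaussian game without a key, within the class of linear encoders. They left open the performance of nonlinear encoders, the high-dimensional game, and the comparison with schemes that compress the watermark and then embed the bits. Capacity theorems do not answer these questions, because the capacity is zero under expected distortion constraints [2].

In this paper we solve the Gaussian game in the regime of those examples, where the host is much longer than the watermark. We allow arbitrary encoders and colored signals. We also allow a secret key with any number $M$ of values, so that the keyless game is the case $M=1$. There are two main results.

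* Theorem 1 gives a lower bound $F$ on the minimax cost for a Gaussian host. If the watermark is also Gaussian and $k\le n$, the cost is at most $(1-\delta)^{-2}F$ whenever $\delta=4\sqrt{k\lambda_1/(nP_E)}<1$. Here $\lambda_1$ is the largest host eigenvalue.
* Theorem 2 holds at all lengths, for a Gaussian host and any watermark with finite nonsingular covariance. The attacker can make estimation useless if and only if $\sqrt{nP_A}\ge\sqrt{nP_E}+\sqrt{\Lambda_{Mk}}$, where $\Lambda_d$ is the sum of the $d$ largest host eigenvalues.

Thus a key with $M$ values lets the encoder protect the watermark with the energy of $Mk$ host components, and no nonlinear design can use more. For white signals and long hosts, $M=o(n/k)$ values are asymptotically worthless, while $M\ge n/k$ values are as good as any larger key. Keys of logarithmic length are known to be effective in adversarial channel coding [6, 7]. Here we obtain the whole tradeoff between key size and cost, including the constants.

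The main difficulty is to attack an arbitrary encoder under all of its keys at once. Our attacker draws a substitute host from the posterior distribution and quantizes it with convex cells. The cells are chosen so that the watermark has conditional mean zero on each of them, under every key. They come from the bisection method of convex geometry [8], in the "pancake" form used for Gromov's waist theorem [9] and its extension to colored Gaussian measures by Akopyan and Karasev [10]. Lemma 1 is a mean-square variant of their decomposition. Erasing only with a certain probability is the device behind the zero-capacity result of [2]. Our encoder replaces a secret projection of the host, as in improved spread spectrum [11], and makes the output distribution independent of the key, as in natural watermarking [12].

Sec. 2 defines the game. Sec. 3.1 constructs the strategies, Sec. 3.2 proves the two theorems, and Sec. 3.3 draws consequences. Sec. 4 gives a numerical example and Sec. 5 concludes.

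## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\|\cdot\|$ is the Euclidean norm. Square roots and positive parts of vectors are taken coordinatewise. For $G\subset[n]$, $u_G$ is the restriction of $u$ to the coordinates in $G$. For a random vector $V$ we put $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$.

Besides finite-dimensional convex duality, we use four classical facts.

* **(F1)** The distribution $\mathcal N(0,\Sigma)$, conditioned on a convex set of positive probability, has covariance at most $\Sigma$ in the positive semidefinite order (Brascamp–Lieb [13]).
* **(F2)** One-dimensional marginals of log-concave densities are log-concave. There is an absolute constant $c_0\in(0,1)$ such that $(\mathbb E|\zeta|)^2\ge c_0\,\mathbb E\zeta^2$ for every real $\zeta$ with a log-concave density (Prékopa, Borell; see [13, 14]).
* **(F3)** A continuous odd map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero (Borsuk–Ulam).
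* **(F4)** Every real symmetric matrix has constant diagonal in some orthonormal basis (Schur–Horn [15]).

### 2.2 Problem Definition

The watermark $X\in\mathbb R^k$, the host $S\in\mathbb R^n$ and the key $K$ are independent, and $K$ is uniform on $[M]$. The host is Gaussian. The watermark is assumed Gaussian only where we say so. Both are centered, and after rotations we may take
$$\operatorname{Cov}(X)=\operatorname{diag}(\theta_1,\dots,\theta_k),\qquad \operatorname{Cov}(S)=\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n),$$
with $\theta_1\ge\dots\ge\theta_k>0$ and $\lambda_1\ge\dots\ge\lambda_n>0$. Let $\Theta=\sum_i\theta_i$. Fix $P_E,P_A>0$, and put $D_E=nP_E$ and $D_A=nP_A$.

The encoder $g$ is a possibly randomized map from $(X,S,K)$ to $U\in\mathbb R^n$ such that
$$\mathbb E\|U-S\|^2\le D_E. \tag{1}$$
The attacker knows the system and observes $U$, but is not given the key. It chooses a Markov kernel $\mu$ from $U$ to $Y\in\mathbb R^n$ such that
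$$\mathbb E\|Y-U\|^2\le D_A. \tag{2}$$
The receiver applies a Borel map $h$ to $(Y,K)$. The minimax cost is
$$J^*=\inf_{g,h}\ \sup_\mu\ J,\qquad J=\mathbb E\|X-h(Y,K)\|^2. \tag{3}$$
The game of [1] is the case $k=n=M=1$. The receiver $h=0$ shows that $J^*\le\Theta$. In keeping with [1], we call the game *trivial* if $J^*=\Theta$. Our lower bounds hold even when $h$ is chosen after $\mu$, so the results apply to either order of play between attacker and receiver.

Set $\lambda_l=0$ for $l>n$, and define
$$\Lambda_d=\sum_{l=1}^{d}\lambda_l,\qquad \ell_i=\Lambda_{Mi}-\Lambda_{M(i-1)}\quad(i\in[k]).$$
Thus $\ell_i$ is the energy of the $i$-th block of $M$ host eigenvalues. Let $\mathcal P=\{p\in\mathbb R^k:1\ge p_1\ge\dots\ge p_k\ge0\}$. For $D>0$ define
$$C_D(p)=\max_{\|w\|^2\le D}\ \sum_{i=1}^k p_i\big(\sqrt{\ell_i}+w_i\big)^2, \tag{4}$$
$$F(D)=\max\big\{\theta\cdot p:\ p\in\mathcal P,\ C_D(p)\le D_A\big\}. \tag{5}$$
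We write $F=F(D_E)$. The maximum in (4) is attained at some $w\ge0$. The function $C_D$ is convex and positively homogeneous, so (5) is a convex program. The variable $p_i$ will be the probability that the attacker erases $X_i$.

## 3 Main Results

### 3.1 Forms of the Attacker and the Encoder

A *convex partition* is a finite partition of $\mathbb R^n$, up to null sets, into convex cells of positive probability. Conditioning on a partition means conditioning on the cell that contains the host. The first lemma says that a quantizer can be made blind to any $d$ functions of the host, at a distortion arbitrarily close to $\Lambda_d$ or smaller.

**Lemma 1.** *Let $m:\mathbb R^n\to\mathbb R^d$ be Borel with $\mathbb E\|m(S)\|<\infty$, and let $\mathcal Q$ be a convex partition with $\mathbb E[m(S)\mid\mathcal Q]=0$. For every $\epsilon>0$ there is a convex partition $\mathcal Q'$ refining $\mathcal Q$ such that*
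$$\mathbb E[m(S)\mid\mathcal Q']=0,\qquad \mathbb E\big\|S-\mathbb E[S\mid\mathcal Q']\big\|^2\le\Lambda_d+\epsilon .$$

*Proof.* For a convex cell $Q$, let $\mathbb E_Q$ denote expectation given $S\in Q$, and let $A_Q$ be the conditional covariance of $S$. By (F1), the $l$-th largest eigenvalue of $A_Q$ is at most $\lambda_l$. If $d\ge n$, we can therefore take $\mathcal Q'=\mathcal Q$. Suppose $d<n$, and let $\gamma(Q)$ be the $(d+1)$-th largest eigenvalue of $A_Q$. Then
$$\operatorname{tr}A_Q\le\Lambda_d+n\gamma(Q). \tag{6}$$

We first bisect one cell $Q$ with $\mathbb E_Q\,m(S)=0$. Let $V$ be the span of $d+1$ leading eigenvectors of $A_Q$. For a unit vector $v\in V$, the conditional density of $v\cdot S$ is log-concave, so it has a unique median $t_v$. Uniqueness implies that $t_v$ is continuous in $v$ and that $t_{-v}=-t_v$. Put $\varsigma_v=\operatorname{sgn}(v\cdot S-t_v)$. The map
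$$v\mapsto\mathbb E_Q[\varsigma_v\,m(S)]$$
is odd, and it is continuous by dominated convergence. By (F3) it vanishes at some $v$.

Cut $Q$ along the hyperplane $v\cdot s=t_v$. The two halves are convex and have conditional probability $1/2$ each. The means of $m(S)$ on them are $\mathbb E_Q[(1\pm\varsigma_v)m(S)]=0$. Their centroids are $\mathbb E_QS\pm\mathbb E_Q[\varsigma_vS]$. Hence the cut lowers the conditional mean-squared quantization error by
$$\big\|\mathbb E_Q[\varsigma_vS]\big\|^2\ \ge\ \big(\mathbb E_Q|v\cdot S-t_v|\big)^2\ \ge\ c_0\,v^TA_Qv\ \ge\ c_0\gamma(Q). \tag{7}$$
The first inequality uses $\mathbb E_Q\varsigma_v=0$, and the second uses (F2).

Now cut every cell in this way, and repeat. Let $R_t$ be the mean-squared quantization error after $t$ rounds. Averaging (6) and (7) over the cells gives $R_t-R_{t+1}\ge(c_0/n)(R_t-\Lambda_d)$. Therefore
$$R_t-\Lambda_d\le(1-c_0/n)^t(R_0-\Lambda_d),$$
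which is at most $\epsilon$ for large $t$. □

Next we turn such partitions into an attack on an arbitrary encoder.

**Lemma 2.** *Let $g$ satisfy (1), and let $p\in\mathcal P$ and $\epsilon>0$. There is an attack with $\mathbb E\|Y-U\|^2\le C_{D_E}(p)+\epsilon$ under which every receiver has $J\ge\theta\cdot p$.*

*Proof.* If $p=0$, take $Y=U$. Assume $p_1>0$.

*Step 1 (A dual form of (4)).* For $\nu>p_1$ put $q_i=\nu p_i/(\nu-p_i)$, so that $q_1\ge\dots\ge q_k\ge0$. Completing the square gives
$$p_i(x+w)^2\le q_ix^2+\nu w^2\qquad(x,w\in\mathbb R), \tag{8}$$
with equality at $w=p_ix/(\nu-p_i)$. Since $p_1\ell_1>0$, we can choose $\nu$ such that $\sum_i\ell_ip_i^2/(\nu-p_i)^2=D_E$. For this $\nu$, (8) and its equality case yield
$$C_{D_E}(p)=\nu D_E+\sum_iq_i\ell_i. \tag{9}$$

*Step 2 (The attack).* Using fresh randomness, the attacker draws $S'$ from the conditional distribution of $S$ given $U$. Then $(S',U)$ has the same distribution as $(S,U)$. In particular, $S'\sim\mathcal N(0,\Sigma)$ and $\|U-S'\|_2^2\le D_E$. Define
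$$m_{ij}(s)=\mathbb E\big[X_i\mathbf 1_{\{K=j\}}\mid S'=s\big],\qquad i\in[k],\ j\in[M].$$
Each $m_{ij}(S')$ has mean zero.

Let $\mathcal Q_{k+1}=\{\mathbb R^n\}$. For $r=k,k-1,\dots,1$, apply Lemma 1 to $\mathcal Q_{r+1}$ and the $Mr$ functions $m_{ij}$ with $i\le r$, and call the result $\mathcal Q_r$. Let $\Pi_r$ be conditional expectation given the cell of $\mathcal Q_r$ that contains $S'$, and let $\Pi_0$ be the identity. With tolerance $\epsilon/q_1$ in Lemma 1, we obtain
$$\mathbb E\big[X_i\mathbf 1_{\{K=j\}}\mathbf 1_{\{S'\in Q\}}\big]=0\qquad(i\le r,\ j\in[M],\ Q\in\mathcal Q_r), \tag{10}$$
$$\|S'-\Pi_rS'\|_2^2\le\Lambda_{Mr}+\epsilon/q_1. \tag{11}$$

The attacker draws an independent level $I\in\{0,\dots,k\}$ with $\Pr(I\ge i)=p_i$ for $i\in[k]$, and outputs
$$Y=\Pi_IU.$$
For $r\ge1$, $\Pi_rU$ is a function of the cell containing $S'$. So this procedure is a Markov kernel from $U$ to $Y$.

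*Step 3 (The estimation error).* Let $r\ge i$. By (10), $X_i$ is orthogonal to every function of $(\Pi_rU,K)$. Given $I=r$, any estimate of $X_i$ thus has mean-squared error at least $\theta_i$. Summing over $r\ge i$ and then over $i$ gives $J\ge\theta\cdot p$.

*Step 4 (The attack distortion).* Since the partitions are nested, the operators $\Delta_i=\Pi_{i-1}-\Pi_i$ are mutually orthogonal projections on the space of square-integrable random vectors. Put
$$a_i=\|\Delta_iS'\|_2^2,\qquad w_i=\|\Delta_i(U-S')\|_2 .$$
Bessel's inequality gives $\sum_iw_i^2\le D_E$, and (11) gives $\sum_{i\le r}a_i\le\Lambda_{Mr}+\epsilon/q_1$. Because $U-\Pi_rU=\sum_{i\le r}\Delta_iU$, the triangle inequality and (8) imply
$$\mathbb E\|Y-U\|^2=\sum_ip_i\|\Delta_iU\|_2^2\le\sum_ip_i(\sqrt{a_i}+w_i)^2\le\nu D_E+\sum_iq_ia_i .$$
With $q_{k+1}=0$, summation by parts gives
$$\sum_iq_ia_i=\sum_{r=1}^k(q_r-q_{r+1})\sum_{i\le r}a_i\le\sum_iq_i\ell_i+\epsilon .$$
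The claim now follows from (9). □

We turn to the encoder. The next lemma hides one Gaussian number in at most $M$ host coordinates. All of these coordinates are amplified, and the key selects the one direction that carries the watermark.

**Lemma 3.** *Let $G\subset[n]$ with $1\le|G|\le M$, let $a=\sum_{l\in G}\lambda_l$, and let $b\ge a$. Let $\xi\sim\mathcal N(0,1)$ be independent of $(S,K)$. There are vectors $f_1,\dots,f_M\in\mathbb R^G$ and a random vector $U_G$, linear in $(\xi,S_G)$ for each key value, such that:*

1. *the distribution of $U_G$ given $K=j$ does not depend on $j$;*
2. *$f_K\cdot U_G=\xi$ and $\frac1M\sum_jf_jf_j^T=\frac1b\,\mathrm{Id}$;*
3. *$\|U_G-S_G\|_2\le\sqrt b-\sqrt a+\sqrt{2\lambda_1}$.*

*Proof.* Pad the covariance $\Sigma_G$ of $S_G$ with zeros to an $M\times M$ matrix and apply (F4). Restricting the resulting basis to the coordinates in $G$ gives vectors $e_1,\dots,e_M$ with
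$$\sum_je_je_j^T=\mathrm{Id},\qquad e_j^T\Sigma_Ge_j=a/M .$$
Hence $v_j=\sqrt{M/a}\,\Sigma_G^{1/2}e_j$ is a unit vector. Write $S_G=\Sigma_G^{1/2}Z$ with $Z$ standard Gaussian, put $\beta=\sqrt{b/a}$, and define
$$U_G=\beta\,\Sigma_G^{1/2}\big[Z+(\xi-v_K\cdot Z)\,v_K\big],\qquad f_j=\sqrt{M/b}\;e_j .$$
For each key value the vector in brackets is standard Gaussian, and its component along $v_K$ is $\xi$. This proves the first two claims.

Let $s_j=v_j^T\Sigma_Gv_j$ and $w=\sqrt b-\sqrt a$. Since $\mathbb E[U_G\cdot S_G\mid K=j]=\beta(a-s_j)$, we have
$$\mathbb E\big[\|U_G-S_G\|^2\mid K=j\big]=w^2+2\beta s_j. \tag{12}$$
Moreover $s_j\le\min(a,\lambda_1)$, so $\beta s_j=s_j+ws_j/\sqrt a\le\lambda_1+w\sqrt{\lambda_1}$. Thus (12) is at most $(w+\sqrt{2\lambda_1})^2$. □

It remains to divide the host coordinates among the watermark components. Let $\mathcal A$ be the convex hull of the coordinate permutations of $\ell=(\ell_1,\dots,\ell_k)$.

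**Lemma 4.** *Let $k\le n$ and $a\in\mathcal A$. There are disjoint sets $G_1,\dots,G_k\subset[n]$ with $1\le|G_i|\le M$ whose energies $\tilde a_i=\sum_{l\in G_i}\lambda_l$ satisfy*
$$\big\|(\sqrt a-\sqrt{\tilde a})_+\big\|\le2\sqrt{k\lambda_1}.$$

*Proof.* We use randomized rounding. Write $\lambda_1,\dots,\lambda_{Mk}$ row by row in a $k\times M$ array, whose row sums are then $\ell$. There is a random permutation of the rows under which the expected vector of row sums is $a$. Apply an independent copy of it to each column, and let $a'$ be the new vector of row sums.

Each $a_i'$ is a sum of independent variables in $[0,\lambda_1]$ and has mean $a_i$, so its variance is at most $\lambda_1a_i$. If $a_i>0$, then
$$\mathbb E\big(\sqrt{a_i'}-\sqrt{a_i}\big)^2\le\mathbb E(a_i'-a_i)^2/a_i\le\lambda_1 .$$
If $a_i=0$, then $a_i'=0$ almost surely. We may therefore fix an outcome with $\|\sqrt{a'}-\sqrt a\|^2\le k\lambda_1$.

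Let $G_i$ consist of the indices $l\le n$ that lie in row $i$. These sets contain $\min(n,Mk)\ge k$ indices in total. While one of them is empty, move into it an index from a set with at least two elements. This takes at most $k$ moves, so
$$\sum_i\big(\sqrt{a_i'}-\sqrt{\tilde a_i}\big)_+^2\le\sum_i(a_i'-\tilde a_i)_+\le k\lambda_1 .$$
The triangle inequality completes the proof. □

### 3.2 Characterization of the Minimax Cost

**Theorem 1.** *Consider the game (3), and let $F$ be given by (5) with $D=D_E$.*

**(a)** *For all $k,n,M$ and every watermark distribution, $J^*\ge F$.*

**(b)** *Suppose that $X$ is Gaussian, $k\le n$, and $\delta=4\sqrt{k\lambda_1/(nP_E)}<1$. Then*
$$F\ \le\ J^*\ \le\ (1-\delta)^{-2}F. \tag{13}$$
*The upper bound is guaranteed by an encoder and a receiver that are linear for each key value, and for which $U$ is independent of $K$.*

In particular, under the assumptions of (b), $J^*/F\to1$ whenever $k\lambda_1/(nP_E)\to0$. The convergence is uniform in $M$, $P_A$ and the watermark spectrum.

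*Proof.* (a) Let $p$ attain $F$, and let $0<t<1$. Then $C_{D_E}(tp)\le tD_A<D_A$. For every encoder, Lemma 2 gives an attack that satisfies (2) and forces $J\ge tF$. Now let $t\to1$.

(b) Put $D=(1-\delta)^2D_E$, so that $\sqrt D=\sqrt{D_E}-4\sqrt{k\lambda_1}$.

*Step 1 (Energy allocation).* Define
$$\mathcal B=\big\{b\in[0,\infty)^k:\ \|\sqrt b-\sqrt a\|^2\le D\ \text{ for some }a\in\mathcal A\big\},\qquad H(p)=\max_{b\in\mathcal B}\,p\cdot b .$$
The set $\mathcal B$ is compact and invariant under permutations. It is convex because $(\sqrt s-\sqrt t)^2$ is jointly convex in $(s,t)$.

For $p\in[0,1]^k$, let $p^\downarrow$ be its decreasing rearrangement. Taking $a=\ell$ shows that $H(p)=H(p^\downarrow)\ge C_D(p^\downarrow)$. Also $\theta\cdot p\le\theta\cdot p^\downarrow$. Consequently
$$\max\{\theta\cdot p:\ p\in[0,1]^k,\ H(p)\le D_A\}\le F(D).$$
Since $H(0)=0<D_A$, Slater's condition holds. Hence there is a multiplier $\eta\ge0$ with
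$$\max_{p\in[0,1]^k}\ \min_{b\in\mathcal B}\ \big\{\theta\cdot p+\eta(D_A-p\cdot b)\big\}\le F(D).$$
The objective is affine in each variable, and both sets are compact and convex. Exchanging the maximum and the minimum, we find $b\in\mathcal B$ such that
$$\eta D_A+\sum_i(\theta_i-\eta b_i)_+\le F(D). \tag{14}$$

*Step 2 (The encoder).* Choose $a\in\mathcal A$ with $\|\sqrt b-\sqrt a\|^2\le D$. Take $G_i$ and $\tilde a_i$ from Lemma 4, and put $\tilde b_i=\max(b_i,\tilde a_i)$. For each $i$, apply Lemma 3 to $G_i$, $\tilde b_i$ and $\xi_i=X_i/\sqrt{\theta_i}$, using the same key throughout. This gives $U_{G_i}$ and vectors $f_{i,j}$. Leave the other host coordinates unchanged. Then
$$\|U-S\|_2\le\big\|(\sqrt b-\sqrt{\tilde a})_+\big\|+\sqrt{2k\lambda_1}\le\sqrt D+(2+\sqrt2)\sqrt{k\lambda_1}\le\sqrt{D_E},$$
so (1) holds. Given the key, the blocks of $U$ are independent, and their distributions do not depend on the key. Hence $U$ is independent of $K$.

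*Step 3 (The receiver).* Let $c_i=\min(1,\eta b_i/\theta_i)$ and
$$\hat X_i=c_i\sqrt{\theta_i}\;f_{i,K}\cdot Y_{G_i}.$$
Consider any attack satisfying (2), and put $N_i=f_{i,K}\cdot(Y-U)_{G_i}$. As $Y$ is generated from $U$, the pair $(U,Y)$ is independent of $K$. The second claim of Lemma 3 therefore gives
$$\sum_ib_i\,\mathbb EN_i^2\le\sum_i\tilde b_i\,\mathbb EN_i^2=\sum_i\mathbb E\|(Y-U)_{G_i}\|^2\le D_A .$$
We have $X_i-\hat X_i=\sqrt{\theta_i}\,[(1-c_i)\xi_i-c_iN_i]$. By convexity of the square and (14),
$$J\le\sum_i\theta_i(1-c_i)+\sum_i\theta_ic_i\,\mathbb EN_i^2\le\sum_i(\theta_i-\eta b_i)_++\eta D_A\le F(D).$$

*Step 4 (Restoring the budget).* Replacing a maximizer $w\ge0$ for $C_{D_E}(p)$ by $(1-\delta)w$ shows that
$$C_D(p)\ge(1-\delta)^2C_{D_E}(p)=C_{D_E}\big((1-\delta)^2p\big).$$
If $p$ is feasible for $F(D)$, then $(1-\delta)^2p$ is thus feasible for $F(D_E)$. It follows that $F(D)\le(1-\delta)^{-2}F$. □

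The lower bound also locates the boundary of the trivial regime exactly. This requires neither a long host nor a Gaussian watermark.

**Theorem 2.** *For all $k,n,M$ and every centered watermark distribution with finite nonsingular covariance, the game (3) is trivial if and only if*
$$\sqrt{nP_A}\ \ge\ \sqrt{nP_E}+\sqrt{\Lambda_{Mk}}. \tag{15}$$

*Proof.* At $p=(1,\dots,1)$ we have $C_{D_E}(p)=(\sqrt{D_E}+\sqrt{\Lambda_{Mk}})^2$. So (15) implies $F=\Theta$, and the game is trivial by Theorem 1(a). Suppose now that (15) fails.

*Step 1 (Amplification).* Let $d=\min(n,Mk)$. Choose $\beta>1$ with
$$(\beta-1)^2\Lambda_d<D_E,\qquad\beta^2\Lambda_d>D_A .$$
Let $\tilde S$ be $S$ with its first $d$ coordinates multiplied by $\beta$, and let $\pi$ be its distribution. Let $\chi$ clip a real number to $[-R,R]$, with $R$ so large that
$$\kappa=\Big(\sum_{l\le d}\mathbb E\chi(\tilde S_l)^2\Big)^{1/2}>\sqrt{D_A}.$$

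*Step 2 (A weak embedding).* There is a bounded map $\psi:\mathbb R^k\to\mathbb R^k$ with $\mathbb E\psi(X)=0$ and $\mathbb E[\psi(X)X^T]=\mathrm{Id}$. To obtain it, center $X\mathbf 1_{\{\|X\|\le T\}}$ and multiply by the inverse of $\mathbb E[XX^T\mathbf 1_{\{\|X\|\le T\}}]$, which exists for large $T$.

Assign distinct pairs $(i(l),j(l))\in[k]\times[M]$ to the indices $l\le d$, and put
$$\phi_{x,j}(u)=\sum_{l\le d:\ j(l)=j}\psi_{i(l)}(x)\,\chi(u_l).$$
These functions have $\pi$-mean zero and are uniformly bounded. Fix $t>0$ with $t|\phi_{x,j}|\le1$.

With probability $1-\alpha$ the encoder outputs $\tilde S$. With probability $\alpha$ it draws $U$ from the probability measure $(1+t\phi_{X,K})\pi$. For small $\alpha>0$, constraint (1) holds. Given $(X,K)$, the distribution of $U$ is $(1+\alpha t\phi_{X,K})\pi$. By the choice of $\psi$, the vector $U$ has distribution $\pi$, is independent of $K$, and satisfies
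$$\mathbb E[X_{i(l)}\mid U,\ K=j(l)]=\alpha t\,\chi(U_l)\qquad(l\le d).$$

*Step 3 (The receiver).* Put $\hat X_i=cY_l$ if $(i,K)=(i(l),j(l))$ for some $l\le d$, and $\hat X_i=0$ otherwise. Since $(X,K)\to U\to Y$ is a Markov chain,
$$J=\Theta-\frac{2c\alpha t}{M}\sum_{l\le d}\mathbb E[\chi(U_l)Y_l]+\frac{c^2}{M}\sum_{l\le d}\mathbb EY_l^2 .$$
Consider any attack satisfying (2). By $u\chi(u)\ge\chi(u)^2$ and the Cauchy–Schwarz inequality, the first sum is at least $\kappa(\kappa-\sqrt{D_A})>0$. The second sum is at most $(\beta\sqrt{\Lambda_d}+\sqrt{D_A})^2$. A small fixed $c>0$ therefore gives $\sup_\mu J<\Theta$. □

For $k=n=M=1$, (15) is the boundary $P_A=(\sigma_s+\sqrt{P_E})^2$ found in [1] for linear encoders.

### 3.3 Discussion of the Solution

**Corollary 1 (Closed Form).** *Suppose that $(\theta_1+\dots+\theta_i)/\Theta\le\Lambda_{Mi}/\Lambda_{Mk}$ for all $i\in[k]$. This holds if the watermark is white, and it holds for every watermark spectrum if $M\ge n$. Then*
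$$F=\Theta\,\min\left\{1,\ \frac{P_A}{\big(\sqrt{P_E}+\sqrt{\Lambda_{Mk}/n}\big)^2}\right\}. \tag{16}$$

*Proof.* Constant vectors $p$ show that $F$ is at least the right side, for any spectra. For the reverse inequality, take $w=\sqrt{D_E/\Lambda_{Mk}}\,\sqrt\ell$ in (4). For $p\in\mathcal P$, summation by parts and the hypothesis give
$$C_{D_E}(p)\ge\big(\sqrt{D_E}+\sqrt{\Lambda_{Mk}}\big)^2\,\frac{\ell\cdot p}{\Lambda_{Mk}}\ge\big(\sqrt{D_E}+\sqrt{\Lambda_{Mk}}\big)^2\,\frac{\theta\cdot p}{\Theta}.$$
Together with $\theta\cdot p\le\Theta$, this proves (16). □

Theorem 2 also applies to conventional watermarks with a hard decision.

**Corollary 2 (Discrete Messages).** *Let the watermark be a message $W$, uniform on $N\ge2$ values, and allow randomized decisions. There is a system whose probability of correct decoding is bounded away from $1/N$ from above, uniformly over attacks satisfying (2), if and only if*
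$$\sqrt{nP_A}<\sqrt{nP_E}+\sqrt{\Lambda_{M(N-1)}}.$$

*Proof.* Let $x_1,\dots,x_N$ be the unit vertices of a centered regular simplex in $\mathbb R^{N-1}$, and put $X=x_W$, so that $\Theta=1$. Every decision $\hat W$ satisfies
$$\Pr(\hat W=W)=\tfrac1N+\tfrac{N-1}{N}\,\mathbb E[X\cdot x_{\hat W}].$$
If the last expectation is at least $c>0$ under all attacks, the estimate $c\,\mathbb E[x_{\hat W}\mid Y,K]$ has $J\le1-c^2$.

Conversely, suppose an estimate has $J\le1-c$ under all attacks. Project it onto the simplex, which does not increase $J$, and draw $\hat W$ according to its barycentric coordinates. Then $\mathbb E[X\cdot x_{\hat W}]\ge c/2$. The claim now follows from Theorem 2. □

For example, take a white host with variance $\sigma_s^2$ and let $P_A>P_E$. Decoding even one bit better than by guessing requires more than $n(\sqrt{P_A}-\sqrt{P_E})^2/\sigma_s^2$ key values.

**Remark 1 (The Value of the Key).** For white Gaussian signals, (13) and (16) give the formula in the abstract. Table 1 lists its regimes. The transition takes place at a key length of $\log_2(n/k)+O(1)$ bits.

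| Key size | Limit of $J^*/(k\sigma_x^2)$ |
|---|---|
| $Mk/n\to0$ | $\min\{1,\ P_A/P_E\}$ |
| $Mk/n\to\varrho\in(0,1)$ | $\min\{1,\ P_A/(\sqrt{P_E}+\sigma_s\sqrt\varrho)^2\}$ |
| $Mk\ge n$ | $\min\{1,\ P_A/(\sqrt{P_E}+\sigma_s)^2\}$ |

**Table 1.** White Gaussian signals, as $k/n\to0$ with $\sigma_s^2$, $P_E$ and $P_A$ fixed.

**Remark 2 (Nonlinear Encoders and Separation).** Theorem 1(a) covers every scheme that compresses the watermark and then embeds the bits. Under the assumptions of Theorem 1(b), neither such a scheme nor any other nonlinear one improves on uncoded linear embedding by more than the factor $(1-\delta)^{-2}$. For long hosts, this shows that the separated design proposed for comparison in [1, footnote 4] has no asymptotic advantage. Our encoder changes only the $\min(n,Mk)$ strongest host components, in line with the advice of Cox et al. [16] to embed in the significant components.

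**Remark 3 (Colored Watermarks).** Suppose the host is white, $Mk\le n$, and (15) fails. Fix an optimal $p$ in (5) and its $\nu$ from (9). By (8) and (9), $p$ maximizes $\theta\cdot p$ subject to a bound on $\sum_i\nu p_i/(\nu-p_i)$. The ordering constraint can be dropped by symmetry. The Karush–Kuhn–Tucker conditions then give the water-filling rule
$$p_i=\min\Big\{1,\ \nu\big(1-\sqrt{\omega/\theta_i}\big)_+\Big\}$$
for some level $\omega>0$. The attacker does not target watermark components with variance below $\omega$.

**Remark 4 (Non-Gaussian Watermarks).** The bound $F$ depends on the watermark only through its covariance. In the regime of Theorem 1(b), the Gaussian watermark is therefore asymptotically the easiest one to hide with that covariance.

For small keys the distribution does not matter. Let $k\le n$ and $\Lambda_{Mk}=o(D_E)$. Overwriting $k$ host coordinates with a multiple of $X$ gives $J\le\Theta D_A/(D_E-\Lambda_k)$. Theorem 1(a) with constant $p$ gives a matching lower bound. Hence $J^*\sim\Theta\min(1,P_A/P_E)$ for every watermark distribution.

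## 4 Numerical Results

For white Gaussian signals with $Mk\le n$, no rounding is needed, and (12) gives the embedding distortion exactly. Take $|G_i|=M$, equal energies $b_i=b$, and receiver gains $c_i=1$. Solving (1) with equality for $B=\sqrt{kb/n}$ gives
$$B=\Big(1-\frac1M\Big)\sigma_s\sqrt{\frac{Mk}{n}}+\sqrt{P_E-\Big(2-\frac1M\Big)\frac{k\sigma_s^2}{n}}\,.$$
If $nP_E\ge2k\sigma_s^2$, the requirement $b\ge a$ of Lemma 3 is met. Step 3 in the proof of Theorem 1 then yields $J^*/(k\sigma_x^2)\le\min(1,P_A/B^2)$.

Table 2 compares this upper bound with the lower bound (16) for $n=2^{20}$, $k=64$, $\sigma_s^2=100$ and $P_E=1$.

| Key bits $\log_2M$ | $P_A=0.5$ | $P_A=4$ |
|---|---|---|
| 0 | [0.4301, 0.5031] | 1 |
| 6 | [0.1893, 0.1931] | 1 |
| 8 | [0.0987, 0.0998] | [0.7901, 0.7980] |
| 10 | [0.0408, 0.0411] | [0.3265, 0.3282] |
| 12 | [0.0138, 0.0140] | [0.1111, 0.1114] |
| 14 | [0.0041, 0.0042] | [0.0330, 0.0331] |

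**Table 2.** Intervals containing $J^*/(k\sigma_x^2)$, rounded outward.

The lower bounds in the last row hold for every longer key. For $P_A=4$, Theorem 2 shows that the game is trivial exactly when $M\le163$.

## 5 Conclusions

We have determined the asymptotic minimax cost of hiding a short Gaussian watermark in a long Gaussian host with bounded spectrum. The result allows colored signals, unrestricted strategies, and any key size. Nested convex quantizers give an asymptotically optimal attack, and keyed linear maps give an asymptotically optimal encoder and receiver. For Gaussian hosts, the boundary of the trivial regime is exact at all lengths and does not depend on the watermark distribution.

When $k$ is comparable to $n$, our bounds need not meet, and we do not determine the cost inside the non-trivial regime. Our attack is also not claimed to be computationally efficient. It would be interesting to know how much a short key gains against an attacker with limited computation.
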